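# A sharp $L\log L$ condition for strong consistency of posterior distributions in finite location mixtures

Claude

*Autonomous unpublished manuscript*

**SUMMARY**

In a location family the posterior is consistent at every parameter value, whatever the kernel, if the prior density is positive, continuous and has at most Cauchy tails. We ask whether mixtures with an unknown but bounded number of components inherit this property. They do if the kernel $f$ has a finite logarithmic moment and $f\log^+f$ is integrable. No Kullback-Leibler, continuity or envelope condition on $f$ is needed.

The integrability condition cannot be weakened. Any nonnegative function $h$ on $[0,1]$ of mass less than one, with $h\log^+h$ not integrable, can be rearranged into a contamination of the normal kernel with the following effect. For all $2\le k\le K$ there is a residual, Lebesgue null set of true $k$-component mixtures at which the posterior with at most $K$ components almost surely concentrates, along subsequences, on every nonempty open set of $K$ locations.

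Keywords: BAYESIAN INCONSISTENCY, FINITE MIXTURE, HELLINGER DISTANCE, LOCATION FAMILY, REARRANGEMENT.

## 1 Introduction

Let $X_1,X_2,\ldots$ be independent observations from the density

$$p_\omega(x)=\sum_{j=1}^k w_jf(x-\theta_j),\qquad \omega=(k,w,\theta). \tag{1}$$

The kernel $f$ and a bound $K$ on $k$ are known, and $\omega$ is to be estimated.

Cheng and Sahu (2002) showed that posterior consistency for a finite mixture can be checked on its components. They transfer to the mixture the two conditions of Barron *et al.* (1999). The first, (A1), is Kullback-Leibler support, which they obtain from upper and lower envelope conditions of Wald's type. The second, (A2), bounds the bracketing entropy of a sieve. The natural improvement would be to assume only that the posterior of the component model is consistent. Location families are a particularly favorable case for this. Their posteriors are consistent for every kernel (see Lo, 1984), their finite mixtures are identifiable (Yakowitz and Spragins, 1968), and within (1) weak convergence implies Hellinger convergence.

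Existing results do not decide the question. Using the theorem of Doob (1949), Nobile (1994) and Miller (2023) prove consistency at almost every mixture, but cannot say whether exceptions occur. Guha *et al.* (2021) obtain rates under regularity conditions on the kernel. Bariletto *et al.* (2025) replace entropy conditions by a form of identifiability, while retaining the Kullback-Leibler condition of Schwartz (1965). That condition already fails for the uniform kernel. Kleijn and Zhao (2017) give alternatives to it, based on moments of likelihood ratios, which cover certain problems with a moving support.

We show that consistency is not inherited in general, even for location families, and we find the exact integrability of the kernel that guarantees it. Theorem 1 gives consistency at every mixture when $f$ has a logarithmic moment and $f\log^+f$ is integrable. Theorem 2 shows that every failure of this integrability, however slight, is compatible with an extreme form of inconsistency.

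The conclusion of Theorem 2, and the use of Baire category, are modeled on Freedman (1965). His result concerns generic pairs of a prior and a distribution on the integers. Diaconis and Freedman (1986) obtain inconsistent estimates of location when the error distribution is unknown. Both examples are infinite-dimensional. Here the model has as few as three continuous parameters, the kernel is known and arbitrarily close in $L^1$ to the normal density, and the prior on the locations may be normal.

Section 2 treats the base model. Section 3 states and proves the results for mixtures. Section 4 gives examples and compares our condition with (A1) and (A2).

## 2 The Location Model and Assumptions

The *base model* is $f(x-\theta)$, $\theta\in\mathbb R$, where $f$ is a Borel probability density and $\theta$ has prior density $\pi$. We write $\phi$ for the standard normal density and $|E|$ for the Lebesgue measure of $E$.

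**Assumption (P).** (i) $\pi$ is positive and continuous. (ii) $\pi(\theta)=O(\theta^{-2})$ as $|\theta|\to\infty$.

**Assumption (E).** (i) $\int f(x)\log(1+|x|)\,dx<\infty$. (ii) $\int f\log^+f<\infty$.

For a model with prior $\Pi$, let $R_n$ be the likelihood of $X_1,\ldots,X_n$ divided by its value at the true parameter. Following Barron (1988), we say that the model *merges* at the true parameter if, for every $\varepsilon>0$, almost surely

$$\int R_n\,d\Pi\ge e^{-n\varepsilon}\quad\text{for all large }n. \tag{2}$$

Kullback-Leibler support is the usual route to (2). We use equivariance instead, together with a comparison of densities familiar from the Shannon-McMillan-Breiman theorem (Barron, 1985).

**Lemma 1**

*Under Assumptions (E) and (P)(i), the base model merges at every $\theta_0$.*

**Proof:** Let $c_\sigma$ be the Cauchy density with scale $\sigma\le1$, and put $q=(1-\gamma)f*c_\sigma+\gamma c_1$, where $0<\gamma<1$. Since $|c_\sigma'|\le c_\sigma/\sigma$, we have $|(\log q)'|\le1/\sigma$.

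As $\sigma\to0$, $f*c_\sigma\to f$ almost everywhere. Also $f\log(f/q)\le f\log^+f-f\log(\gamma c_1)$, which is integrable by (E). Fatou's lemma gives
$$\limsup_{\sigma\to0}\int f\log(f/q)\le-\log(1-\gamma).$$
Fix $\gamma,\sigma$ so that $\int f\log(f/q)<\varepsilon$, and put $r=\varepsilon\sigma$.

Let $m_n$ be the marginal density of the sample when $\theta$ is uniform on $[-r,r]$. Under this joint law, $\prod_iq(X_i)/m_n$ has expectation at most one. By Markov's inequality and the Borel-Cantelli lemma, almost surely $m_n\ge n^{-2}\prod_iq(X_i)$ for all large $n$. By Fubini's theorem, there is a fixed $\theta^*\in[-r,r]$ for which this holds when $X_i=\theta^*+Z_i$ and the $Z_i$ are independent with density $f$.

The Lipschitz bound and the strong law give, eventually,
$$\prod_iq(\theta^*+Z_i)\ge e^{-n\varepsilon}\prod_iq(Z_i)\ge e^{-2n\varepsilon}\prod_if(Z_i).$$
Hence, almost surely for all large $n$,
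$$\int_{-2r}^{2r}\prod_if(Z_i-s)\,ds\ge2rn^{-2}e^{-2n\varepsilon}\prod_if(Z_i).$$
Apply this with $Z_i=X_i-\theta_0$. As $\pi$ is bounded below on $[\theta_0-2r,\theta_0+2r]$ and $\varepsilon$ is arbitrary, (2) follows. □

## 3 Mixtures of the Location Model

Let $W^k$ be the open simplex of weights, and put
$$S^k=\{\theta:\theta_1<\cdots<\theta_k\},\qquad\Omega^k=W^k\times S^k,\qquad\Omega=\bigcup_{k=1}^K\Omega^k.$$
We use the prior $\Pi$ of Cheng and Sahu (2002). Each $k\le K$ has probability $\rho_k>0$. Given $k$, the weights are uniform, and the locations are independent of the weights and form an ordered sample from $\pi$. In calculations we may equally leave the locations unordered. We denote by $\Pi^*$ the prior with $\rho_k=1/K$ and standard Cauchy $\pi$.

Write $X^n=(X_1,\ldots,X_n)$. The posterior is *strongly consistent* at $\omega_0$ if, for every $\varepsilon>0$,
$$\Pi(\|p_\omega-p_{\omega_0}\|_1>\varepsilon\mid X^n)\to0\quad\text{almost surely under }p_{\omega_0}.$$
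The Hellinger distance gives the same notion. We first record what holds for all kernels. This is essentially known.

**Lemma 2**

*For any kernel and any $K$, under Assumption (P), the posterior is strongly consistent at Lebesgue almost every point of each $\Omega^k$, and at every point of $\Omega^1$. In particular the base model is strongly consistent everywhere.*

**Proof:** The characteristic function of $f$ is nonzero near the origin, and that of a finitely supported distribution is entire. So $p_\omega$ determines $\omega$. Doob's theorem (Miller, 2023, Theorem 3.1) then states that, for $\Pi^*$-almost every $\omega_0$, the $\Pi^*$-posterior probability of each neighborhood of $\omega_0$ in $\Omega$ tends to one almost surely.

A common translation of the locations changes the density of $\Pi^*$ by a factor bounded above and below. The set of such $\omega_0$ is therefore translation invariant, and so contains $\Omega^1$. The conclusion passes to $\Pi$, because $d\Pi/d\Pi^*$ is bounded above and locally bounded below. Finally, $\omega\mapsto p_\omega$ is continuous in $L^1$. □

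Our main results concern the remaining null set.

**Theorem 1**

*Under Assumptions (E) and (P)(i), for every $K$, the posterior is strongly consistent at every point of $\Omega$.*

Call a kernel *erratic* if, for all $2\le k\le K$, there is a dense $G_\delta$ set $\mathcal G\subset\Omega^k$ with the following property. For every $\omega_0\in\mathcal G$, every prior satisfying (P) and every nonempty open $O\subset S^K$, there is a deterministic sequence of sample sizes along which

$$\Pi(W^K\times O\mid X^n)\to1\quad\text{almost surely under }p_{\omega_0}. \tag{3}$$

Taking $O\subset(a-\delta,a+\delta)^K$ shows that such a posterior returns infinitely often to every $L^1$ neighborhood of $f(\cdot-a)$, for every real $a$. It is thus inconsistent even in the weak topology, and even in probability.

A function $g\ge0$ is a *rearrangement* of $h\ge0$ if $|\{g>y\}|=|\{h>y\}|$ for all $y>0$. Fix $\tau\in(0,1)$, and write
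$$f_g=(1-\tau)\phi+g,\qquad\|g\|_*=\int e^{x^2}|g(x)|\,dx.$$

**Theorem 2**

*Let $h\ge0$ be supported in $[0,1]$, with $\int h=\tau$ and $\int h\log^+h=\infty$. Then $h$ has a rearrangement $g$, with $\|g\|_*<\infty$, for which $f_g$ is erratic. If $g\ge0$ is required only to have integral $\tau$ and $\|g\|_*<\infty$, it can be chosen infinitely differentiable.*

The two theorems give an exact criterion.

**Corollary 1**

*Let $K\ge2$, let (P) hold, and let $h\ge0$ be supported in $[0,1]$ with $\int h=\tau$. The following are equivalent.*

*(i) For every rearrangement $g$ of $h$ with $\|g\|_*<\infty$, the posterior with kernel $f_g$ is strongly consistent at every point of $\Omega$.*

*(ii) $\int h\log^+h<\infty$.*

### 3.1 Establishing Consistency under Assumption (E)

**Lemma 3**

*If the base model merges at each location of $\omega_0$, then the mixture model merges at $\omega_0$.*

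**Proof:** Let $\omega_0=(k,w_0,\theta_0)$, and attach to each observation the label of the component that generated it. For $\omega$ with $k$ unordered components, let $\tilde R_n(\omega)$ be the likelihood ratio of the labeled sample.

The integral of $\tilde R_n$ over these $\omega$ is the product of $\rho_k$, an integral over the weights, and $k$ base model integrals, one for each subsample. The set where $w_j\ge e^{-\varepsilon}w_{0j}$ for all $j$ has positive prior probability, and (2) applies to each subsample. So the events $M_n=\{\int\tilde R_n\,d\Pi\ge e^{-3n\varepsilon}\}$ almost surely occur for all large $n$.

Let $\mathcal X=\sigma(X_1,X_2,\ldots)$. Summing over the labels gives $E[\tilde R_n(\omega)\mid\mathcal X]\le R_n(\omega)$. Consequently
$$\int R_n\,d\Pi\ge e^{-3n\varepsilon}P\Big(\bigcap_{m\ge n}M_m\,\Big|\,\mathcal X\Big).$$
The conditional probability increases to one almost surely. □

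**Proof of Theorem 1:** Suppose the distributions with densities $p_{\omega_m}$ converge weakly to that with density $p_{\omega_0}$. The mixing distributions are then tight. Every subsequence has a further subsequence along which $k$ is constant, the weights converge, and each location either converges or has vanishing weight. Translation is continuous in $L^1$, so $p_{\omega_m}$ converges in $L^1$ along it, necessarily to $p_{\omega_0}$. Thus, within the model, every $L^1$ ball about $p_{\omega_0}$ contains a weak neighborhood.

The rest is the argument of Schwartz (1965). Put $U=\{\omega:\|p_\omega-p_{\omega_0}\|_1>\varepsilon\}$. There are $\delta>0$ and finitely many continuous $\zeta_l:\mathbb R\to[0,1]$ such that $\max_l|\int\zeta_l(p_\omega-p_{\omega_0})|>2\delta$ on $U$. Let $T_n$ be the event that every sample mean of a $\zeta_l$ is within $\delta$ of $\int\zeta_lp_{\omega_0}$. Almost surely $T_n$ occurs for all large $n$. By Hoeffding's inequality,
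$$E\Big[1_{T_n}\int_UR_n\,d\Pi\Big]\le\sup_{\omega\in U}P_\omega(T_n)\le e^{-2n\delta^2}.$$
Hence $\int_UR_n\,d\Pi\le e^{-n\delta^2}$ eventually, almost surely. Lemmas 1 and 3 supply the lower bound (2) for the denominator of the posterior. □

### 3.2 Reducing Theorem 2 to a Single Sample Size

A *target* consists of integers $2\le k\le K$, a point $\omega_0\in\Omega^k$ and a nonempty bounded open set $O\subset S^K$. Put $A=W^K\times O$. Given also $n$ and $\eta\in(0,1)$, define
$$Q(g,\omega_0)=P\{\Pi^*(A\mid X^n)>1-\eta\},$$
where $g\ge0$ has integral $\tau$, the true parameter is $\omega_0$, and both the data and the posterior use the kernel $f_g$. Theorem 2 will follow from the next result, which is proved in Section 3.4.

**Theorem 3**

*Let $g\ge0$ have compact support, with $\int g=\tau$ and $\int g\log^+g=\infty$. Fix a target, $\eta\in(0,1)$ and $\varepsilon>0$. There are arbitrarily large $n$ for which some compactly supported rearrangement $g'$ of $g$ satisfies*
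$$\|g'-g\|_*<\varepsilon,\qquad Q(g',\omega_0)>1-\eta.$$
*Up to the right endpoint of the support of $g$, we may take $g'=g1\{g\le y_0\}$, with $y_0$ as large as we please.*

Write $L_n(\omega)=\prod_ip_\omega(x_i)$ for the likelihood with kernel $f_g$. Then $Q(g,\omega_0)=P\{D_g(X^n)>0\}$, where
$$D_g(x)=\int(1_A-1+\eta)L_n\,d\Pi^*,\qquad x\in\mathbb R^n.$$
For nonnegative $g,g'$ with integrals at most $\tau$, telescoping the product gives

$$\|D_g-D_{g'}\|_1\le n\|g-g'\|_1. \tag{4}$$

If $P'$ is the law of $X^n$ under $(g',\omega')$, and $F=\{D_g>\delta\}$ with $\delta>0$, then

$$Q(g',\omega')\ge P'(F)-P'(F\cap\{|D_{g'}-D_g|\ge\delta\}). \tag{5}$$

**Lemma 4**

*$Q$ is jointly lower semicontinuous in $g\in L^1$ and $\omega_0\in\Omega^k$.*

**Proof:** As $(g',\omega')\to(g,\omega_0)$, $P'\to P$ in total variation. By (4), the last set in (5) has Lebesgue measure tending to zero. So $\liminf Q(g',\omega')\ge P(F)$. Let $\delta\downarrow0$. □

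**Proof of Theorem 2:** List the targets in which $\omega_0$ is rational and $O$ is a rational box, each infinitely often. At stage $j$ use the $j$th target and $\eta=2^{-j}$.

Start with $g_0=h$ and $\delta_0=1$. Theorem 3 provides $n_j>n_{j-1}$ and a compactly supported rearrangement $g_j$ with $\|g_j-g_{j-1}\|_*<\delta_{j-1}/2$, such that the corresponding function $Q_j$ exceeds $1-2^{-j}$ at $g_j$ and the $j$th rational point. By Lemma 4, choose $0<\delta_j\le\delta_{j-1}/2$ so that this inequality persists on the closed $\|\cdot\|_*$ ball of radius $\delta_j$ about $g_j$.

The $g_j$ converge to some $g$, which lies in all these balls. It is a rearrangement of $h$, since $\int(g-y)_+=\int(h-y)_+$ for all $y>0$.

By Lemma 4, the set $U_j=\{\omega_0:Q_j(g,\omega_0)>1-2^{-j}\}$ is open. For fixed $k,K$, put
$$\mathcal G=\bigcap_{O}\ \bigcap_{m\ge1}\ \bigcup\{U_j:\ j\ge m,\ \text{target }j\text{ uses }k,K,O\},$$
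where $O$ runs over the rational boxes in $S^K$. Each union is open and contains every rational point of $\Omega^k$. By Baire's theorem $\mathcal G$ is a dense $G_\delta$.

Fix $\omega_0\in\mathcal G$ and a rational box $O$. Infinitely many $j$ use $k,K,O$ and have $\omega_0\in U_j$. Along these $n_j$, the Borel-Cantelli lemma gives (3) for $\Pi^*$. Under (P), $d\Pi/d\Pi^*$ is bounded above, and is bounded below on $A$, so (3) holds for $\Pi$ as well. Every nonempty open set contains a rational box, so $f_g$ is erratic.

For the smooth version, start from a smooth compactly supported $g_0\ge0$ of integral $\tau$. At stage $j$ apply Theorem 3 to $(1-\lambda_j)g_{j-1}+\lambda_jh(\cdot-v_j)$, with $y_0>\sup g_{j-1}$. Here $v_j>j+1$ lies beyond the support of $g_{j-1}$, and $\lambda_j>0$ is then chosen small. The result is $(1-\lambda_j)g_{j-1}$ plus a function with compact support in $[v_j,\infty)$. Mollify the latter function to obtain $g_j$. By Lemma 4, a sufficiently narrow mollifier preserves the inequalities required at stage $j$. On any bounded interval the $g_j$ eventually change only by constant factors, so their limit is smooth. □

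### 3.3 Two Tools for the Construction

It is classical that local averages of a function are weak limits of its rearrangements. We need the corresponding statement for posteriors.

**Lemma 5**

*Let $\hat g\ge0$ have integral $\tau$. Obtain $\tilde g$ by replacing $\hat g$ by its mean on each of finitely many disjoint bounded intervals. If $Q(\tilde g,\omega_0)>1-\eta$, then $Q(g',\omega_0)>1-\eta$ for some rearrangement $g'$ of $\hat g$ that equals $\hat g$ outside these intervals.*

**Proof:** Divide each interval $J$ into $M$ equal cells. Fill each cell with a copy of $\hat g|_J$, compressed horizontally by the factor $M$ and rotated cyclically by an independent uniform amount. This gives a random rearrangement $g_M$ of $\hat g$ with $\mathbb Eg_M(x)=\tilde g(x)$, where $\mathbb E$ averages over the rotations. Its values at any fixed finite set of distinct points are independent for large $M$.

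Choose $\delta>0$ so that $F=\{D_{\tilde g}>\delta\}$ has probability greater than $1-\eta$ under $(\tilde g,\omega_0)$. Note that $|F|<\infty$. Let $P_M$ be the law of $X^n$ under $(g_M,\omega_0)$. For almost every $x\in\mathbb R^n$, the points $x_i-\theta_{0j}$ are distinct. The expected density of $P_M$ at $x$ then equals the density under $(\tilde g,\omega_0)$ for large $M$. By Fatou's lemma,

$$\liminf_M\mathbb EP_M(F)>1-\eta. \tag{6}$$

We next show that

$$\mathbb E\int_F|D_{g_M}-D_{\tilde g}|\to0. \tag{7}$$

Suppose first that $\hat g$ is bounded, and let $x$ have distinct coordinates. For $\Pi^*\times\Pi^*$-almost every $(\omega,\omega')$, all the points $x_i-\theta_j$ and $x_i-\theta'_j$ are distinct. For large $M$, the likelihoods at $\omega$ and $\omega'$ are therefore independent, and their means are the likelihoods under $\tilde g$. Bounded convergence gives $\mathbb E\{D_{g_M}(x)-D_{\tilde g}(x)\}^2\to0$, and then (7).

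In general, truncating $\hat g$ at height $y$ changes both $g_M$ and $\tilde g$ by $e_y=\int(\hat g-y)_+$ in $L^1$. By (4), the upper limit in (7) is at most $2ne_y$, which tends to zero as $y\to\infty$.

The same truncation shows that $P_M(E)\le(1+y)^n|E|+ne_y$ for all measurable $E$, all $M$ and all rotations. With (7), this gives
$$\mathbb EP_M(F\cap\{|D_{g_M}-D_{\tilde g}|\ge\delta\})\to0.$$
By (5) and (6), $\mathbb EQ(g_M,\omega_0)>1-\eta$ for large $M$. Some realization of $g_M$ will serve as $g'$. □

Let $\psi\ge0$ be a step function of period one with $\int_0^1\psi\le1$, and let $0<\ell\le1$. Define
$$H^{(N)}(x)=\psi(Nx^2)\,1\{0\le x<\ell\}.$$
Such functions are known in signal processing as *chirps*, and are used there because they correlate weakly with their translates.

**Lemma 6**

*(i) For every step function $\chi$ of period one, $\int_0^\ell\chi(Nx^2)\,dx\to\ell\int_0^1\chi$ as $N\to\infty$.*

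*(ii) There is $R=R(\psi)$ such that*
$$\int H^{(N)}(x)H^{(N')}(x-s)\,dx\le5$$
*whenever $N,N'\ge R$ and either $\max(N/N',N'/N)\ge R$, or $N=N'$ and $N|s|\ge R$.*

**Proof:** The integral of $\exp\{2\pi i(ux^2+vx)\}$ over any bounded interval has modulus at most $C|u|^{-1/2}$, with $C$ absolute. This is van der Corput's lemma (Stein, 1993, Chapter VIII). When $u=0$ the modulus is at most $1/|v|$. Part (i) follows by Weyl's criterion.

For (ii), choose a trigonometric polynomial $T\ge\psi$ with constant term at most 2. Expand $T(Nx^2)T(N'(x-s)^2)$ and integrate over $[0,\ell)\cap[s,s+\ell)$. The constant term contributes at most 4. Each of the finitely many other terms has
$$u=mN+m'N',\qquad v=-2m'N's,\qquad(m,m')\ne(0,0).$$
For large $R$ we have $|u|\ge R$, except when $N=N'$ and $m=-m'$, in which case $u=0$ and $|v|\ge2R$. These terms contribute $O(R^{-1/2})$. □

### 3.4 Constructing the Rearrangement

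We now prove Theorem 3. The high values of $g$ will be arranged into $K$ chirps, together with faint copies that we call *decoys*. A fitted component gains likelihood by aligning with a chirp in the data, but alignment costs prior mass. We choose the frequencies so that the gain exceeds the cost only if one fitted component aligns with the same chirp in all the true components at once. The decoys make this possible at exactly $K$ prescribed locations.

*The locations.* Let $\omega_0$ have weights $w_c$ and locations $b_1<\cdots<b_k$. Put $B=\{b_1,\ldots,b_k\}$ and $\beta=\min_cw_c\le1/2$. Choose $a\in O$ such that $a_t\notin B+B-B$ for all $t$, and $a_t-a_s\notin B-B$ for $s\ne t$. For $t\le K$ and $c\le k$, let
$$\Delta_{tc}=\{b_c\}\cup(a_t+b_c-B).$$
Then

$$\bigcap_{c=1}^k\Delta_{tc}=\{a_t\},\qquad a_t\notin\Delta_{sc}\quad(s\ne t). \tag{8}$$

The second statement is immediate, as is $a_t\in\Delta_{tc}$. Suppose $\theta$ lies in the intersection. If $\theta=b_c$, take $c'\ne c$, which is possible since $k\ge2$. Then $\theta\in\Delta_{tc'}$ forces $a_t\in B+B-B$, a contradiction. So $\theta-a_t$ lies in $(b_1-B)\cap(b_k-B)=\{0\}$.

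Choose $u_1,\ldots,u_K$ so that the $K(k+1)$ points $u_t$ and $u_t+b_c-a_t$ are distinct and lie to the right of the support of $g$. Choose $\ell\le1$ so that the intervals of length $\ell$ starting at these points are disjoint. Let $J_0$ be a unit interval further to the right. Let $[-x_0,x_0]$ contain all these intervals and the support of $g$.

*The amplitudes.* Put
$$\alpha_t=(\beta/4)^{K+1-t},\qquad\alpha=\sum_{t=1}^K\alpha_t,\qquad\kappa=\frac{\beta\alpha_1}{8Kk}.$$
Then

$$\sum_{s<t}\alpha_s\le\beta\alpha_t/3,\qquad\alpha+Kk\kappa<1/2. \tag{9}$$

*The profile.* Choose $y_0=2^{i_0}\ge1$ so large that $\mu=\int_{\{g>y_0\}}g$ satisfies $\mu\le\ell$ and $2e^{x_0^2}\mu<\varepsilon$. For $i_0\le i<i_1$, let $E_i=\{2^i<g\le2^{i+1}\}$, omitting null sets, and let $h_i$ be the mean of $g$ on $E_i$.

Within one period, let $\psi$ take the values $h_i$ on disjoint intervals of lengths $|E_i|/\ell$, and vanish elsewhere. Since $\mu\le\ell$, these intervals fit and $\int_0^1\psi\le1$. Moreover

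$$\Lambda:=\ell\int_0^1\psi\log\psi\ \ge\int_{\{y_0<g\le2^{i_1}\}}g\log(g/2)\to\infty\quad\text{as }i_1\to\infty. \tag{10}$$

This is the only use of the hypothesis $\int g\log^+g=\infty$. Below, $i_1$ is fixed with $\Lambda>0$, and $n\to\infty$. The constants $C_1,C_2$ will depend on neither $i_1$ nor $n$.

*The kernel.* Put
$$N_t=\exp\{(1-\beta/2)\alpha_t\Lambda n\},\qquad H_t=H^{(N_t)},$$
and

$$\tilde g(x)=g(x)1\{g(x)\le y_0\}+\gamma_n1_{J_0}(x)+\sum_{t=1}^K\Big[\alpha_tH_t(x-u_t)+\kappa\sum_{c=1}^kH_t(x-u_t-b_c+a_t)\Big], \tag{11}$$

where $\gamma_n$ makes the integral equal to $\tau$. The terms with coefficient $\kappa$ are the decoys.

For large $n$, $\tilde g$ arises as in Lemma 5 from a rearrangement $\hat g$ of $g$. To see this, consider a chirp in (11) with coefficient $\lambda$, and a step $J$ of it with height $\lambda h_i$. On a part of $J$ of length $\lambda|J|$, give $\hat g$ the same normalized distribution of values that $g$ has on $E_i$. On the rest of $J$ put $\hat g=0$. The mean on $J$ is then $\lambda h_i$.

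By Lemma 6(i) and (9), the total length used in this way from level $i$ tends to $(\alpha+Kk\kappa)|E_i|<|E_i|$. The unused part of $g1\{g>y_0\}$ has both measure and integral at most $\mu\le1$, and we place it in $J_0$. Leaving $g1\{g\le y_0\}$ where it is completes $\hat g$, and shows that $0\le\gamma_n\le1$.

Thus $f=f_{\tilde g}$ is the sum of the chirps in (11) and a function $r$ with
$$(1-\tau)\phi\le r\le y_0+2.$$
Until the end of the section, the data and the likelihood use this kernel.

*The observations.* Generate each $X_i$ by choosing a true component $c$, and then one of the terms of $f$ with probability equal to its integral. Say that $X_i$ has *type* $(t,c)$ if the chosen term is $\alpha_tH_t(\cdot-u_t)$. For an observation from any chirp, decoys included, let $Y_i$ be the value of the corresponding $H_t$ at the sampled position. Thus $1\le Y_i\le\max\psi$.

Let $G_{tc}$ be the sum of $\log Y_i$ over observations of type $(t,c)$, and let $G_0$ be the sum over observations from decoys. Lemma 6(i) and Chebyshev's inequality give

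$$G_{tc}/n\to w_c\alpha_t\Lambda,\qquad G_0/n\to Kk\kappa\Lambda=\beta\alpha_1\Lambda/8 \tag{12}$$

in probability.

**Lemma 7**

$$n^{-1}\log\int_AL_n\,d\Pi^*\ \ge\ \beta\alpha\Lambda/2-C_1+o_p(1).$$

**Proof:** Restrict to $K$ components, all weights at least $1/(2K)$, and $|\theta_t-a_t|\le n^{-2}N_t^{-1}$ for each $t$. For large $n$ this set lies in $A$. Its prior probability is $\exp\{-(1-\beta/2)\alpha\Lambda n+o(n)\}$.

Write an observation of type $(t,c)$ as $X_i=b_c+u_t+z_i$. The function $H_t$ is bounded by $\max\psi$ and has $O(N_t)$ jumps. The probability that any such $z_i$ lies within $n^{-2}N_t^{-1}$ of a jump is therefore $O(1/n)$. Outside this event, decoy $(t,c)$ of fitted component $t$ gives
$$p_\omega(X_i)\ge\frac{\kappa}{2K}H_t(z_i-\theta_t+a_t)=\frac{\kappa}{2K}Y_i.$$

For all other observations use $p_\omega(X_i)\ge(1-\tau)\phi(X_i-\theta_1)/(2K)$. Each $X_i$ is some $b_c$ plus either a standard normal variable or a variable bounded by $x_0$. So, with probability tending to one, $n^{-1}\sum_i(X_i-\theta_1)^2$ is bounded by a constant not depending on $i_1$.

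It follows that $\log L_n\ge\sum_{t,c}G_{tc}-C_1n$ throughout the restricted set, with probability tending to one. Now apply (12). □

**Lemma 8**

$$n^{-1}\log\int_{\Omega\setminus A}L_n\,d\Pi^*\ \le\ \beta\alpha\Lambda/2-3\beta\alpha_1\Lambda/8+C_2+o_p(1).$$

**Proof:** The types with which a location $\theta$ is aligned are
$$\Gamma(\theta)=\{(t,c):\operatorname{dist}(\theta,\Delta_{tc})\le n/N_t\}.$$
For a set $\Gamma$ of types, let $Y_i^\Gamma=Y_i$ if $X_i$ has type in $\Gamma$ or comes from a decoy. Otherwise let $Y_i^\Gamma=1$. We claim that, for large $n$,

$$E[f(X_i-\theta)/Y_i^\Gamma]\le2y_0+8\quad\text{whenever }\Gamma(\theta)\subset\Gamma. \tag{13}$$

Split the expectation according to the term that generated $X_i$.

- The term $r$ contributes at most $\sup r\le y_0+2$.
- For decoys and for types in $\Gamma$, division by $Y_i$ cancels the chirp in the density of $X_i$. These terms contribute at most $(\alpha+Kk\kappa)\int f\le1$.
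- A type $(t,c)\notin\Gamma$ contributes $w_c\alpha_t\int H_t(x-b_c-u_t)f(x-\theta)\,dx$. The copies of $H_t$ in $f(\cdot-\theta)$ are displaced from $b_c+u_t$ by the amounts $\theta-d$, $d\in\Delta_{tc}$, all exceeding $n/N_t$ in modulus. For $s\ne t$, the ratio $N_s/N_t$ tends to zero or infinity. Lemma 6(ii) therefore applies to every chirp in $f$, and by (9) the integral is at most $(y_0+2)\int H_t+3$. Since $\sum_t\alpha_t\int H_t\le1$, these types together contribute at most $y_0+5$.

This proves (13). Put $C_2=\log(2y_0+8)$.

Partition the unordered parameter space into cells according to the number $j$ of components and the sets $\Gamma_l=\Gamma(\theta_l)$, $l\le j$. The number of cells is bounded in $n$. On a given cell put $\Gamma=\bigcup_l\Gamma_l$. By (13) and independence, every $\omega$ in the cell satisfies
$$E\Big[L_n(\omega)\Big/\prod_iY_i^\Gamma\Big]\le e^{C_2n}.$$
By Fubini's theorem and Markov's inequality, with probability tending to one every cell satisfies

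$$\int_{\rm cell}L_n\,d\Pi^*\le ne^{C_2n}\,\Pi^*({\rm cell})\exp\Big\{G_0+\sum_{(t,c)\in\Gamma}G_{tc}\Big\}. \tag{14}$$

For nonempty $\Gamma_l$, let $t_l$ be the largest first index occurring in it. Then $\theta_l$ is confined to a set of length at most $2(k+1)n/N_{t_l}$. Define
$$\operatorname{gain}(\Gamma)=\sum_{(t,c)\in\Gamma}w_c\alpha_t,\qquad\operatorname{cost}(\Gamma_l)=(1-\beta/2)\alpha_{t_l},\qquad\operatorname{cost}(\emptyset)=0.$$
By (12) and (14),

$$n^{-1}\log\int_{\rm cell}L_n\,d\Pi^*\le C_2+\frac{\beta\alpha_1\Lambda}{8}+\Lambda\Big[\operatorname{gain}(\Gamma)-\sum_l\operatorname{cost}(\Gamma_l)\Big]+o_p(1). \tag{15}$$

The bracket is at most the sum of $\operatorname{gain}(\Gamma_l)-\operatorname{cost}(\Gamma_l)$ over the *distinct* nonempty sets $\Gamma_l$. Call $\Gamma_l$ *full* if it contains $(t_l,c)$ for every $c$. If it is not full, (9) gives
$$\operatorname{gain}(\Gamma_l)\le(1-\beta)\alpha_{t_l}+\beta\alpha_{t_l}/3<\operatorname{cost}(\Gamma_l).$$

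Suppose it is full. The sets $\Delta_{tc}$ are fixed and finite, and every $n/N_t\to0$. For large $n$, (8) therefore implies that $|\theta_l-a_{t_l}|\le n/N_{t_l}$ and $\Gamma_l=\{t_l\}\times\{1,\ldots,k\}$. Its gain minus its cost is then $\beta\alpha_{t_l}/2$.

If all $K$ full sets occur, then $j=K$ and the locations are, after ordering, within $o(1)$ of $a$. Such a cell lies in $A$ for large $n$. In every other cell the bracket in (15) is at most $\beta(\alpha-\alpha_1)/2$. Summing over these cells proves the lemma. □

**Proof of Theorem 3:** By (10), choose $i_1$ so that $3\beta\alpha_1\Lambda/8>C_1+C_2$. Lemmas 7 and 8 show that $\Pi^*(A\mid X^n)\to1$ in probability under the kernels $f_{\tilde g}$. Hence $Q(\tilde g,\omega_0)>1-\eta$ for all large $n$.

Fix such an $n$. Lemma 5 gives a rearrangement $g'$ of $g$ with $Q(g',\omega_0)>1-\eta$. It consists of $g1\{g\le y_0\}$ together with mass $\mu$ placed in $[-x_0,x_0]$, to the right of the support of $g$. Therefore $\|g'-g\|_*\le2e^{x_0^2}\mu<\varepsilon$. □

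## 4 Example: Contaminated Normal Mixtures

For $\nu>1$, let $h$ have integral $\tau$ and be proportional to
$$\frac{1}{x\{\log(e/x)\}^{\nu}},\qquad0<x\le1.$$
Then $h\log^+h$ is integrable exactly when $\nu>2$. Assume (P), and consider the kernels $f_g$, where $g$ is a rearrangement of $h$ with $\|g\|_*<\infty$. They are all within $2\tau$ of $\phi$ in $L^1$, and all have an everywhere consistent base model. If $\nu>2$, every one of them gives an everywhere consistent mixture posterior. If $1<\nu\le2$, at least one is erratic, however small $\tau$ may be.

We finally compare (E)(ii) with the conditions used by Cheng and Sahu (2002). For a location family, each of the following implies (E)(ii) by itself.

- *Their upper envelope condition.* This requires a finite expectation of $\log^+\sup_{|s|<r}f(X-s)$ when $X$ has density $f$, so the implication is immediate.
- *Assumption (A1).* This gives a bounded set $T$ of positive measure on which the Kullback-Leibler divergence from $f$ to $f(\cdot-s)$ is at most one. The average $q$ of these translates is bounded by $1/|T|$, and $\int f\log(f/q)\le1$ by convexity.
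- *Assumption (A2).* This gives an integrable $u$ with $f(\cdot-s)\le u$ for all $s$ in a bounded set $T$ of positive measure. Then $|T|f(z)\le\int_Tu(z+s)\,ds\le\int u$ for almost every $z$, so $f$ is essentially bounded.

For location kernels with a logarithmic moment, under (P)(i), any one of these conditions therefore suffices for consistency of the mixture posterior. Theorem 1 also covers the uniform kernel, for which (A1) fails, and the unbounded kernels above with $\nu>2$, for which (A2) fails.

An erratic kernel satisfies neither (A1) nor (A2) if it has a logarithmic moment. Under (P), however, every kernel satisfies the version of (A2) with $L^1$ covering numbers in place of brackets, as in Ghosal *et al.* (1999). Indeed, for any $c>0$, the sieve $[-e^{cn},e^{cn}]$ has covering numbers $O(e^{cn})$ at each fixed radius, and its complement has prior mass $O(e^{-cn})$. By Theorem 2, this entropy condition together with strong consistency of the base model at every parameter does not imply even weak consistency for two components.

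The sharpness of (E)(ii) is that expressed by Corollary 1. We do not claim that every kernel violating it gives an inconsistent posterior, or that the moment condition (E)(i) is necessary.
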